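# The Price of Subdividing within the ω-Face in the Conical Algorithm for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Both ω-subdivision and the ω-bisection of Kuno and Ishihama split a cone along a direction in the smallest face containing the solution $\boldsymbol\omega$ of the bounding linear program. We prove lower bounds for all rules with this property, on instances that unrestricted bisection solves quickly from the same initial cone. Our first instance maximizes the Euclidean norm over the nonnegative orthant of $\mathbb R^n$ cut by three inequalities. For every relative tolerance up to 2%, bisection certifies optimality with $n$ cones, while every rule in the class needs at least $2^{\lfloor n/2\rfloor}$. With two inequalities the gap is at most quasi-polynomial. For each $L\ge1$ we also construct strictly concave instances, with suitable tolerances, on which $(n-1)L+1$ cones suffice but every rule in the class needs at least $(n-1)!\,L^{n-1}$.

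**Key words:** Global optimization, concave minimization, conical algorithm, ω-bisection, ω-subdivision, lower bound.

## 1 Introduction

The conical algorithm, which goes back to Tuy [10], minimizes a concave function over a polytope by dividing a cone into subcones and solving a linear program on each. Its behavior depends on where the cones are split. One may use an exhaustive process such as bisection, as Thoai and Tuy did [9]. One may instead split along the solution $\boldsymbol\omega$ of the linear program, following Bali [1] and Zwart [12]. This second rule, ω-subdivision, has the better computational record, but its convergence was established only much later, by Jaumard and Meyer [3, 4] and by Locatelli [7]. In the meantime, convergence was secured by inserting occasional bisections [11].

Kuno and Ishihama [5] placed ω-subdivision in a larger class, in which the direction may be anywhere in the smallest face of the cone containing $\boldsymbol\omega$. Their Theorem 4.1 says that, for every such rule, the error of the cut in the direction of subdivision tends to zero along a subsequence of each infinite nested sequence of cones. From this they obtained ω-bisection, which has two children per branching and converges for strictly concave objectives. They later developed ω-$k$-section in the same spirit for the simplicial algorithm [6]. The class leaves a continuum of choices at every cone, so one may hope that a good enough choice would compete with any subdivision rule.

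We show that no choice does. On an explicit concave quadratic program with three constraints besides nonnegativity, bisection needs at most $n$ cones and every rule in the class needs at least $2^{\lfloor n/2\rfloor}$. On other strictly concave instances the two numbers are $(n-1)L+1$ and $(n-1)!\,L^{n-1}$. The bounds allow the rule unlimited computation and free choice among optimal solutions of the linear programs. They weaken only gradually when some unrestricted subdivisions are permitted along each nested sequence. In every comparison, both sides use the same initial cone and the same bounding process, and the tolerance ranges over a stated interval containing zero.

The closest result we know concerns integer programming. Dey, Dubey, Molinaro and Shah [2, Corollary 1] found programs in $2n$ binary variables that have a branch-and-bound tree with $4n+1$ nodes, but need $2^{n+1}-1$ nodes if only fractional variables are branched on. We ask the conical counterpart of their question. Their proof uses an extended formulation, and a branching there fixes a variable for good. Here a subdivision may move an edge by an arbitrarily small amount, and different arguments are needed. The fact that a poor order of cuts multiplies the number of pieces is also familiar from binary space partitions [8]. Our task is to make the linear programs force such an order on every rule in the class. To our knowledge, no such separation has been published for the conical algorithm.

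Section 2 recalls the algorithm and defines the class of rules. Section 3 treats three constraints and explains why two are not enough. Section 4 proves the factorial bound, and Section 5 discusses the scope of the results.

## 2 D.c. feasibility and facial subdivision

We use the setting of [5]. Let $f:\mathbb R^n\to\mathbb R$ be concave, with bounded level sets $C(\alpha)=\{\mathbf x\mid f(\mathbf x)\ge\alpha\}$. The feasible set is a polytope $D=M\cap\Lambda$, where $\Lambda$ is a cone spanned by $n$ linearly independent vectors and

$$M=\{\mathbf x\mid h(\mathbf x)\le1\},\qquad h(\mathbf x)=\max_r a_r(\mathbf x),$$

for finitely many linear functions $a_r$. Given $\alpha$ and a tolerance $\varepsilon\ge0$, put $\gamma=\alpha-\varepsilon$, and assume $f(\mathbf 0)>\gamma$. The d.c. feasibility problem asks for a point of $D\setminus C(\alpha)$ or a proof that $D\subset C(\gamma)$.

### Bounding and branching

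Let $g(\mathbf x)=\inf\{\theta>0\mid \mathbf x/\theta\in C(\gamma)\}$ be the gauge of $C(\gamma)$. It is convex and positively homogeneous, and the γ-extension of $\mathbf x\neq\mathbf 0$ is $\mathrm{ext}(\mathbf x)=\mathbf x/g(\mathbf x)$. We refer to an edge of a cone by any vector that spans it.

Consider a cone $\Delta=\mathrm{con}(\mathbf q_1,\dots,\mathbf q_n)\subset\Lambda$, where the $\mathbf q_j$ are linearly independent and $g(\mathbf q_j)=1$. The bounding process computes the common value of a dual pair of linear programs:

$$\zeta(\Delta)=\max\Big\{\sum_j\lambda_j\ \Big|\ \sum_j\lambda_ja_r(\mathbf q_j)\le1\ \ \forall r,\ \ \boldsymbol\lambda\ge\mathbf 0\Big\},\tag{1}$$

$$\zeta(\Delta)=\min\Big\{\sum_r\mu_r\ \Big|\ \sum_r\mu_ra_r(\mathbf q_j)\ge1\ \ \forall j,\ \ \boldsymbol\mu\ge\mathbf 0\Big\}.\tag{2}$$

If $\zeta(\Delta)\le1$, then $M\cap\Delta\subset C(\gamma)$ and $\Delta$ is discarded. Otherwise the algorithm chooses a direction $\mathbf u$ that is a positive combination of a set $J$ of edges of $\Delta$. Each edge in $J$ gives one child of $\Delta$, in which that edge is replaced by $\mathbf u$. We take $|J|\ge2$, since a singleton changes nothing. The case $|J|=2$ is a *bisection*.

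**Definition 2.1.** An edge $\mathbf q_j$ of $\Delta$ is *active* if $\sum_r\mu_ra_r(\mathbf q_j)=1$ for some optimal solution $\boldsymbol\mu$ of (2). A subdivision is *facial* if every edge in $J$ is active.

Let $\boldsymbol\lambda$ be any optimal solution of (1), and let $\boldsymbol\omega=\sum_j\lambda_j\mathbf q_j$. By complementary slackness, every edge with $\lambda_j>0$ is active. Hence every subdivision along a direction in the smallest face containing $\boldsymbol\omega$ is facial. This covers ω-subdivision, ω-bisection and all the other rules admitted by [5, Theorem 4.1].

We need three elementary estimates. The use of the dual solution in the third follows [4, 5].

**Lemma 2.1.** *For every cone $\Delta$ as above, the following hold.*

*(i) If $\mathbf y,\mathbf y'\in\Delta$ and $h(\mathbf y+\mathbf y')\le c$ with $c>0$, then $\zeta(\Delta)\ge[g(\mathbf y)+g(\mathbf y')]/c$.*

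*(ii) If some $a_r$ satisfies $a_r\ge g$ on all edges of $\Delta$, then $\zeta(\Delta)\le1$.*

*(iii) If $0<z<\zeta(\Delta)$ and $a_r(\mathbf q_j)\ge1/z$ for all $r$, then $\mathbf q_j$ is not active.*

*Proof.* Let $\ell$ be the linear function with $\ell(\mathbf q_j)=1$ for all $j$. Then $\zeta(\Delta)$ is the maximum of $\ell$ on $M\cap\Delta$, and $\ell\ge g$ on $\Delta$ by sublinearity of $g$. Evaluating $\ell$ at $(\mathbf y+\mathbf y')/c$ gives (i). In (ii) we have $\ell\le a_r\le1$ on $M\cap\Delta$. In (iii), every optimal $\boldsymbol\mu$ satisfies $\sum_r\mu_ra_r(\mathbf q_j)\ge\zeta(\Delta)/z>1$. □

### Trees

We consider instances with $D\subset C(\alpha)$. In all our examples $\alpha$ is the minimum of $f$ on $D$, so the task is to certify an optimal incumbent. The algorithm can then stop only by discarding every cone.

A terminating run produces a finite *tree* of cones with root $\Lambda$. Its inner nodes have $\zeta>1$ and its leaves have $\zeta\le1$. The *size* of a tree is its number of leaves, which is the number of cones in the final partition. We write

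- $T$ for the smallest size of any tree;
- $T_t$ for the smallest size of a tree with at most $t$ nonfacial subdivisions on each path from the root, with $T_t=\infty$ if there is none.

Thus a run that uses only facial subdivisions either does not terminate or discards at least $T_0$ cones, in whatever order it examines them. To bound $T$ from above, it suffices to subdivide $\Lambda$ into cones with $\zeta\le1$. If an intermediate cone can already be discarded, the tree only becomes smaller.

Call two vectors *conflicting* if every cone $\Delta$ containing both has $\zeta(\Delta)>1$.

**Lemma 2.2.** *If a cone in a tree has $k$ disjoint pairs of conflicting edges, its subtree has at least $2^k$ leaves.*

*Proof.* For $k\ge1$ the cone is not a leaf, so it has at least two children. Each child loses one edge and keeps at least $k-1$ of the pairs. The claim follows by induction on $k$. □

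## 3 An exponential gap with three constraints

In our examples the coordinates are $x_0,\dots,x_{n-1}$, the unit vectors are $\mathbf e_0,\dots,\mathbf e_{n-1}$, and $\Lambda=\mathbb R^n_+$. Partition $\{1,\dots,n-1\}$ into nonempty sets $I_1$ and $I_2$, and consider

$$\left|\begin{array}{ll}\text{minimize}&-\|\mathbf x\|^2\\ \text{subject to}&200x_0+100\sum_{i\in I_1}x_i+181\sum_{j\in I_2}x_j\le200\\ &100x_0+200\sum_{i\in I_1}x_i+191\sum_{j\in I_2}x_j\le200\\ &\ \,10x_0+200\sum_{i\in I_1}x_i+200\sum_{j\in I_2}x_j\le200,\qquad\mathbf x\ge\mathbf 0.\end{array}\right.\tag{3}$$

Let $a_1,a_2,a_3$ be the three left-hand sides divided by 200. We take $\alpha=-1$ and $0\le\varepsilon\le1/50$. Then

$$g(\mathbf x)=\|\mathbf x\|/R,\qquad 1\le R=\sqrt{1+\varepsilon}<1.01.$$

**Theorem 3.1.** *The optimal value of (3) is $-1$. For $\alpha=-1$ and $0\le\varepsilon\le1/50$, there is a tree of size at most $n$ that uses only bisections, whereas*

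$$T_t\ge2^{\min\{|I_1|+1,\ |I_2|-t\}},\qquad0\le t<|I_2|.$$

*In particular, if $n\ge4$ and $|I_2|=\lceil n/2\rceil$, then $T\le n$ and $T_0\ge2^{\lfloor n/2\rfloor}$.*

The small tree deals with $I_2$ before $I_1$. The next lemma prevents a facial rule from doing the same.

A nonzero vector $\mathbf v$ is of the *first kind* if $\mathbf v\in\mathrm{con}(\mathbf e_0,\mathbf e_i)$ for some $i\in I_1$. It is *steep* if, in addition, $v_i>\frac{12}{5}v_0$. Thus $\mathbf e_0$ is of the first kind and is not steep. Positive multiples of $\mathbf e_j$, $j\in I_2$, are of the *second kind*.

**Lemma 3.2.** *(i) If $\Delta$ contains $\mathbf e_0$ and a steep vector, no edge of $\Delta$ of the second kind is active.*

*(ii) Every vector of the first kind that is not steep conflicts with every vector of the second kind.*

*Proof.* (i) For some $i\in I_1$, the cone contains $\mathbf y=7\mathbf e_0$ and $\mathbf y'=5\mathbf e_0+12\mathbf e_i$. Their norms are 7 and 13, and $h(\mathbf y+\mathbf y')=18$. Lemma 2.1(i) gives

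$$\zeta(\Delta)\ge\frac{20}{18R}>\frac{200}{181R}.$$

For $j\in I_2$, each $a_r$ is at least $181R/200$ at $\mathrm{ext}(\mathbf e_j)=R\mathbf e_j$. Lemma 2.1(iii) now applies.

(ii) Suppose that $\Delta$ contains $\mathbf e_j$ and $\mathbf v=(\cos\theta)\mathbf e_0+(\sin\theta)\mathbf e_i$, where $i\in I_1$, $j\in I_2$ and $0\le\theta\le\arctan(12/5)$. Put $\mathbf w=0.2\,\mathbf v+0.81\,\mathbf e_j$. Since $\sqrt{20^2+40^2}<45$, we have

$$\begin{aligned}200a_1(\mathbf w)&=40\cos\theta+20\sin\theta+146.61<200,\\200a_2(\mathbf w)&=20\cos\theta+40\sin\theta+154.71<200.\end{aligned}$$

The function $2\cos\theta+40\sin\theta$ increases on the given range, so

$$200a_3(\mathbf w)=2\cos\theta+40\sin\theta+162\le490/13+162<200.$$

Hence $\zeta(\Delta)\ge1.01/R>1$ by Lemma 2.1(i). □

*Proof of Theorem 3.1.* We first construct the small tree. Put

$$\mathbf u_j=\mathbf e_0+10\mathbf e_j\quad(j\in I_2),\qquad\mathbf u_i=\mathbf e_0+\mathbf e_i\quad(i\in I_1).$$

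Starting from $\Lambda$, bisect along each $\mathbf u_j$, $j\in I_2$, in a first round, and along each $\mathbf u_i$, $i\in I_1$, in a second round. Each time, set aside the child that loses $\mathbf e_0$ and continue with the other child. This produces $n$ cones. Observe that

$$a_1(\mathbf u_j)=a_2(\mathbf u_j)=a_3(\mathbf u_j)=10.05>\sqrt{101},\qquad a_1(\mathbf u_i)=a_2(\mathbf u_i)=1.5>\sqrt2.$$

On each of the $n$ cones, one constraint dominates the norm on all edges:

- A cone set aside in the first round has its edges among $\mathbf e_1,\dots,\mathbf e_{n-1}$ and the $\mathbf u_j$. Here we use $a_3$.
- A cone set aside in the second round has its edges among the $\mathbf e_i$ ($i\in I_1$), the $\mathbf u_i$ and the $\mathbf u_j$. Here we use $a_2$.
- The last cone is spanned by $\mathbf e_0$, the $\mathbf u_i$ and the $\mathbf u_j$. Here we use $a_1$.

By Lemma 2.1(ii), all these cones have $\zeta\le1$. Taking $\varepsilon=0$ shows that $D\subset C(-1)$. Since $\mathbf e_0\in D$, the optimal value is $-1$.

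For the lower bound, we prove the following statement for all $k\ge1$ and $t\ge0$, by induction on the height of the subtree of $\Delta$.

> Suppose that $\Delta$ has the edge $\mathbf e_0$, at least $k-1$ further edges of the first kind, and at least $k+t$ edges of the second kind. If each path down from $\Delta$ has at most $t$ nonfacial subdivisions, then the subtree of $\Delta$ has at least $2^k$ leaves.

Mark $\mathbf e_0$ together with $k-1$ further edges of the first kind and $k+t$ edges of the second kind. If no marked edge is steep, Lemma 3.2(ii) provides $k$ disjoint conflicting pairs, and Lemma 2.2 gives the bound.

Suppose that some marked edge is steep, so that $k\ge2$. The cone is not a leaf, because $\mathbf e_0$ conflicts with the edges of the second kind. Let $J$ be the set of edges used in its subdivision. At least one of four cases occurs.

1. *$J$ contains an unmarked edge.* The child that loses this edge satisfies the hypothesis with $(k,t)$.
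2. *$J$ contains two marked edges other than $\mathbf e_0$.* Each of the two corresponding children satisfies the hypothesis with $(k-1,t)$.
3. *$J=\{\mathbf e_0,\mathbf v\}$, with $\mathbf v$ of the first kind.* The new direction is also of the first kind, so the child that loses $\mathbf v$ satisfies the hypothesis with $(k,t)$.
4. *$J=\{\mathbf e_0,\mathbf v\}$, with $\mathbf v$ of the second kind.* By Lemma 3.2(i) the subdivision is nonfacial. Hence $t\ge1$, and the child that loses $\mathbf v$ satisfies the hypothesis with $(k,t-1)$.

In each case the induction hypothesis yields at least $2^k$ leaves. Applying the statement to $\Lambda$ completes the proof. □

Problem (3) has the form of the test problems in [5]. Its coefficients do not grow with $n$, and the permitted relative tolerance includes the range $10^{-6}$ to $10^{-3}$ used there.

### Two constraints are not enough

**Proposition 3.3.** *Let $f$ be any function as in Section 2, let $M$ be defined by two inequalities, and suppose that $D\subset C(\alpha)$. If basic optimal solutions of (1) are used, ω-subdivision terminates with a tree of size at most $n^{\log_2T}$.*

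*Proof.* Consider a cone with $\zeta>1$ and a basic optimal solution $\boldsymbol\lambda$, which has at most two positive components. If it had only one, then $g(\boldsymbol\omega)=\zeta>1$, contrary to $\boldsymbol\omega\in D\subset C(\gamma)$. So it has exactly two, say $\lambda_i$ and $\lambda_j$. The corresponding columns of (1) form the basis, and $a_1(\boldsymbol\omega)=a_2(\boldsymbol\omega)=1$.

Since $g(\boldsymbol\omega)\le1$, both $a_1$ and $a_2$ are at least one at $\mathrm{ext}(\boldsymbol\omega)$. By Lemma 2.1(iii), this new edge is never active in a cone with $\zeta>1$. Every subdivision in the run is therefore a bisection between two edges of $\Lambda$, and each child loses one of them. Hence the tree has depth at most $n-1$.

Form a graph whose vertices are the $n$ edges of $\Lambda$, joining two of them if they are used together in some subdivision. Joined vertices are conflicting, by Lemma 2.1(i) applied to $\lambda_i\mathbf q_i$ and $\lambda_j\mathbf q_j$. The function $a_1-a_2$ vanishes at $\boldsymbol\omega$, but it cannot vanish at both $\mathbf q_i$ and $\mathbf q_j$, since the two columns are independent. It thus has opposite signs at $\mathbf q_i$ and $\mathbf q_j$, and the graph is bipartite.

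Let $\nu$ be the size of a maximum matching. Lemma 2.2 gives $2^\nu\le T$. By König's theorem, the graph has a vertex cover of size $\nu$. At each inner node, give the label 1 to a child that loses a member of the cover, and the label 0 to the other child. Read the labels along the path to each leaf and append zeros up to length $n-1$. Different leaves give different words, each with at most $\nu$ ones. There are at most $n^\nu$ such words. □

With two constraints, then, a polynomial bound on $T$ implies $T_0\le n^{O(\log n)}$. Three is the least number of constraints defining $M$ for which $T$ can be polynomial while $T_0=2^{\Omega(n)}$.

## 4 A factorial gap

With more constraints, the obstruction of Section 3 can be repeated once for each coordinate. Put $d=n-1\ge1$.

**Theorem 4.1.** *For every integer $L\ge1$, there is an instance with $\Lambda=\mathbb R^n_+$, a strictly concave $f$, $dL+1$ inequalities defining $M$, and $\alpha=\min_Df$, such that bisections give a tree of size at most $dL+1$, whereas*

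$$T_t\ge(d-t)!\,L^{d-t},\qquad t=0,\dots,d.\tag{4}$$

*The instance and the tolerance can be taken in either of the following forms.*

*(a) The function $f$ is piecewise quadratic, the data have length polynomial in $n$ and $L$, the polytope $D$ has at most $dL+n+1$ vertices, and $0\le\varepsilon\le(100dL^3)^{-n}$.*

*(b) The function $f$ is quadratic, $\alpha=-1$, and $0\le\varepsilon\le1$. The data are rational, but their length is exponential in $n$.*

We first describe the small tree and the counting argument, which are common to both forms. Each form will specify numbers

$$0=\tau_{i0}<\kappa_{i1}<\tau_{i1}<\dots<\kappa_{iL}<\tau_{iL},\qquad i=1,\dots,d.$$

### The small tree

Put $\mathbf p_{ik}=\mathbf e_0+\kappa_{ik}\mathbf e_i$ for $k=1,\dots,L$, and $\mathbf p_{i,L+1}=\mathbf e_i$. Starting from $\Lambda$, for $i=d,\dots,1$ and, within each $i$, for $k=L,\dots,1$, bisect the current cone along $\mathbf p_{ik}$. This direction is a positive combination of its edges $\mathbf e_0$ and $\mathbf p_{i,k+1}$. Continue each time with the child that keeps $\mathbf e_0$. The resulting $dL+1$ cones are

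$$\begin{aligned}\Delta_{ik}&=\mathrm{con}(\mathbf e_1,\dots,\mathbf e_{i-1},\ \mathbf p_{ik},\ \mathbf p_{i,k+1},\ \mathbf p_{i+1,1},\dots,\mathbf p_{d1}),\\\Delta_0&=\mathrm{con}(\mathbf e_0,\mathbf p_{11},\dots,\mathbf p_{d1}).\end{aligned}\tag{5}$$

### The counting argument

Define cones $P_0\subset P_1\subset\dots\subset P_d$ by

$$P_i=\{\mathbf x\ge\mathbf 0\mid x_j\le\tau_{jL}x_0\ \ (1\le j\le i),\quad x_j=0\ \ (j>i)\}.$$

**Lemma 4.2.** *Suppose that for each $i=1,\dots,d$ there is a number $z_i\ge1$ with the following two properties.*

*(A) We have $a_r(\mathrm{ext}(\mathbf e_j))\ge1/z_i$ for all $r$ and all $j>i$.*

*(B) If a cone $\Delta$ contains points $\mathbf y,\mathbf y'\in P_i$ with $y_0=y_0'=1$, $y_i=\tau_{i,k-1}$ and $y_i'=\tau_{ik}$ for some $k\in\{1,\dots,L\}$, then $\zeta(\Delta)>z_i$.*

*Then (4) holds.*

*Proof.* We prove the following statement by induction on $s$. The lemma is the case $\Delta=\Lambda$, $i=m=1$, $s=d-t$.

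> Suppose that, for some $i$, a cone $\Delta$ in a tree has $m\ge1$ edges in $P_{i-1}$ and at least $s+t$ edges among $\mathbf e_i,\dots,\mathbf e_d$. If each path down from $\Delta$ has at most $t$ nonfacial subdivisions, then the subtree of $\Delta$ has at least $m(m+1)\cdots(m+s-1)L^s$ leaves.

For $s=0$ the bound is one. Let $s\ge1$. Increasing $i$ if necessary, we may assume that $\mathbf e_i$ is an edge of $\Delta$. Denote the $m$ edges in $P_{i-1}$ by $\mathbf y^1,\dots,\mathbf y^m$, scaled so that $y^l_0=1$, and consider the face

$$K=\mathrm{con}(\mathbf y^1,\dots,\mathbf y^m,\mathbf e_i)$$

of $\Delta$. For every descendant $\Delta'$, the set $\Delta'\cap K$ is the face of $\Delta'$ spanned by its edges in $K$.

Explore the tree from $\Delta$ by the following rules.

- At a cone with $\zeta\le z_i$, stop.
- At any other cone, which is an inner node because $z_i\ge1$, look at the set $J$ used in its subdivision. If all edges in $J$ lie in $K$, visit all the children.
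- If some edge in $J$ lies outside $K$, choose one such edge and visit only the child that loses it. This child has the same intersection with $K$ as its parent.

The stopping cones are finite in number, they cover $K$, and their subtrees are disjoint. Each has $m+1$ edges in $K$.

By (A) and Lemma 2.1(iii), an edge $\mathbf e_j$ with $j>i$ can be lost during the exploration only in a nonfacial subdivision. A stopping cone reached after $t'$ nonfacial subdivisions therefore has at least $(s-1)+(t-t')$ edges among $\mathbf e_{i+1},\dots,\mathbf e_d$. Each path below it has at most $t-t'$ nonfacial subdivisions. By the induction hypothesis, it remains to find $mL$ stopping cones that have $m+1$ edges in $P_i$.

Fix $l\in\{1,\dots,m\}$ and $k\in\{1,\dots,L\}$. The stopping cones are closed and convex and form a finite cover of $K$. One of them, say $\Delta^{lk}$, therefore contains a segment

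$$\{\mathbf y^l+\theta\mathbf e_i\mid\tau_{i,k-1}\le\theta\le\tau_{i,k-1}+\delta\},\qquad\delta>0.\tag{6}$$

We claim that

$$x_i<\tau_{ik}x_0\quad\text{for all nonzero }\mathbf x\in\Delta^{lk}\cap K.\tag{7}$$

If some $\mathbf x$ violated (7), a nonnegative combination of $\mathbf x$ and $\mathbf y=\mathbf y^l+\tau_{i,k-1}\mathbf e_i$ would give a point $\mathbf y'\in\Delta^{lk}\cap K$ with $y'_0=1$ and $y'_i=\tau_{ik}$. Both $\mathbf y$ and $\mathbf y'$ lie in $P_i$. Then (B) would give $\zeta(\Delta^{lk})>z_i$, which is impossible for a stopping cone.

By (7), the $m+1$ edges of $\Delta^{lk}$ in $K$ belong to $P_i$, and $\mathbf e_i\notin\Delta^{lk}$. From (6) and (7) we also see that $\Delta^{lk}\ne\Delta^{l'k'}$ whenever $k<k'$.

Finally, suppose that $\Delta^{lk}=\Delta^{l'k}$ with $l\ne l'$. By (6), this cone meets each of the faces $\mathrm{con}(\mathbf y^l,\mathbf e_i)$ and $\mathrm{con}(\mathbf y^{l'},\mathbf e_i)$ of $\Delta$ in a two-dimensional set. It therefore has two edges in each. The two faces share only the ray of $\mathbf e_i$, which the cone does not contain. We obtain four distinct edges in the span of $\mathbf y^l,\mathbf y^{l'},\mathbf e_i$, contradicting their linear independence. Thus the $mL$ cones $\Delta^{lk}$ are distinct. □

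### Instances with short data

*Proof of Theorem 4.1(a).* Put

$$\beta=100dL^3,\qquad\eta=\beta^{-n},\qquad\kappa_{ik}=(2k-1)\beta^i,\qquad\tau_{ik}=2k\beta^i,$$

and define

$$\varphi_{ik}(\mathbf x)=x_0-\frac{x_i}{\kappa_{ik}}-\sum_{j>i}\frac{x_j}{\kappa_{j1}},\qquad1\le i\le d,\ \ 1\le k\le L.$$

Order the pairs $(i,k)$ lexicographically. For $\mathbf x\ge\mathbf 0$, the values $\varphi_{ik}(\mathbf x)$ are nondecreasing in this order. Define $M$ by the functions

$$a_0(\mathbf x)=\sum_{j=0}^dx_j+\sum_{(l,r)}\varphi_{lr}(\mathbf x),\qquad a_{ik}(\mathbf x)=\sum_{j=0}^dx_j+\sum_{(l,r)>(i,k)}\varphi_{lr}(\mathbf x).$$

The positive values among the $\varphi_{lr}(\mathbf x)$ form a final segment of the order. Hence

$$h(\mathbf x)=\sum_{j=0}^dx_j+\sum_{(l,r)}\max\{0,\varphi_{lr}(\mathbf x)\}\ge\|\mathbf x\|,\qquad\mathbf x\in\Lambda.\tag{8}$$

Let $f(\mathbf x)=-h(\mathbf x)-\eta\|\mathbf x\|^2$ and $\alpha=-1-\eta$. This function is strictly concave with bounded level sets, and all data have length polynomial in $n$ and $L$. By (8), $D$ is bounded and $f\ge\alpha$ on $D$, with equality at $\mathbf e_1\in D$. For $0\le\varepsilon\le\eta$ we have $D\subset C(\gamma)\subset\{h\le1+2\eta\}$, and therefore

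$$h/(1+2\eta)\le g\le h\quad\text{on }\Lambda.\tag{9}$$

Substituting the edges in (5) shows that $\varphi_{ik}\le0$ on $\Delta_{ik}$, while the next function in the order, if there is one, is nonnegative there. Thus $h=a_{ik}$ on $\Delta_{ik}$. Likewise $\varphi_{11}\ge0$ on $\Delta_0$, so $h=a_0$ there. By (9) and Lemma 2.1(ii), all the cones (5) have $\zeta\le1$.

It also follows that $D$ meets each of these cones in a simplex. Each nonzero vertex of $D$ therefore lies on one of the $n+dL$ rays spanned by $\mathbf e_0,\dots,\mathbf e_d$ and the $\mathbf p_{ik}$, $k\le L$. This gives the bound on the number of vertices.

To apply Lemma 4.2, fix $i$ and put

$$c=1/(L^2\beta^i),\qquad z_i=1+c/50.$$

For $j>i$, the coefficient of $x_j$ in each constraint is at least

$$1-dL\beta^{-j}\ge1-c/100\ge1/z_i.$$

Since $g(\mathbf e_j)\le h(\mathbf e_j)=1$, condition (A) follows.

Let $\mathbf y,\mathbf y'\in\Delta$ be as in (B). Then $\varphi_{ik}(\mathbf y)=1/(2k-1)=-\varphi_{ik}(\mathbf y')$. All terms in (8) are subadditive, so this one term yields

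$$h(\mathbf y)+h(\mathbf y')-h(\mathbf y+\mathbf y')\ge\frac1{2L}.$$

Each $\varphi_{lr}$ is at most $x_0$ on $\Lambda$, and hence

$$h(\mathbf y+\mathbf y')\le2\Big(1+2L\sum_{j=1}^i\beta^j+dL\Big)\le6L\beta^i.$$

Using Lemma 2.1(i), (9) and $2\eta\le c/50$, we obtain

$$\zeta(\Delta)\ge\frac{1+c/12}{1+c/50}>1+c/50=z_i.$$

Thus (B) holds, and Lemma 4.2 gives (4). □

### Quadratic instances

*Proof of Theorem 4.1(b).* Put $\rho_d=1/64$ and $\rho_{i-1}=\rho_i^{5L}$ for $i=d,\dots,2$. Define

$$\kappa_{ik}=\rho_i^{2(L+1-k)},\quad\tau_{ik}=\kappa_{ik}/\rho_i\quad(1\le k\le L),\qquad\kappa_{i,L+1}=1-\kappa_{iL},\qquad\eta=\kappa_{11}^4.$$

The extra number $\kappa_{i,L+1}$ is used only in the constraints below, and $\mathbf p_{i,L+1}$ is still $\mathbf e_i$. We have $\tau_{iL}=\rho_i$. For $i\ge2$ we also have

$$\sum_{1\le j<i}\rho_j\le2\rho_i^{5L}\le\rho_i^{4L}=\kappa_{i1}^2.\tag{10}$$

Let

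$$f(\mathbf x)=x_0-\eta x_0^2-\sum_{j=1}^dx_j^2,\qquad\alpha=-1,\qquad0\le\varepsilon\le1,$$

and define $M$ by

$$\begin{aligned}a_0(\mathbf x)&=\eta x_0+2\sum_{j=1}^d\kappa_{j1}x_j,\\a_{ik}(\mathbf x)&=(\kappa_{ik}+\kappa_{i,k+1})x_i-\kappa_{ik}\kappa_{i,k+1}x_0+\sum_{1\le j<i}x_j+2\sum_{j>i}\kappa_{j1}x_j,\end{aligned}$$

for $1\le i\le d$ and $1\le k\le L$. The constraint $a_0\le1$ makes $D$ bounded. For $j\ge1$, the coefficient of $x_j$ in every constraint lies in $[2\kappa_{j1},1]$.

The values of $f$ at $\mathbf e_0/\eta$, $\mathbf e_j$ and $\mathbf p_{ik}/\kappa_{ik}^2$ are $0$, $-1$ and $-\eta/\kappa_{ik}^4\ge-1$, respectively. Therefore

$$g(\mathbf e_0)\le\eta,\qquad g(\mathbf e_j)\le1\ \ (j\ge1),\qquad g(\mathbf p_{ik})\le\kappa_{ik}^2\ \ (k\le L).\tag{11}$$

On the edges of $\Delta_{ik}$, the function $a_{ik}$ takes the following values:

- $1$ at $\mathbf e_j$ for $1\le j<i$;
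- $\kappa_{ik}^2$ at $\mathbf p_{ik}$;
- $\kappa_{i,k+1}^2$ at $\mathbf p_{i,k+1}$ if $k<L$, and $1$ at $\mathbf p_{i,L+1}=\mathbf e_i$ if $k=L$;
- $2\kappa_{j1}^2-\kappa_{ik}\kappa_{i,k+1}$ at $\mathbf p_{j1}$ for $j>i$.

The last value is at least $2\kappa_{j1}^2-\rho_i\ge\kappa_{j1}^2$ by (10). Comparing with (11), we see that $a_{ik}\ge g$ on all edges of $\Delta_{ik}$. Similarly, $a_0(\mathbf e_0)=\eta$ and $a_0(\mathbf p_{j1})\ge2\kappa_{j1}^2$, so $a_0\ge g$ on all edges of $\Delta_0$.

All the cones (5) thus have $\zeta\le1$. Taking $\varepsilon=0$ gives $D\subset C(-1)$. Since $\mathbf e_1\in D$, the optimal value is $-1$.

Put $z_i=1/(32\rho_i)\ge2$. For $j>i$, (10) gives $32\rho_i\le32\kappa_{j1}^2\le2\kappa_{j1}$. Together with $g(\mathbf e_j)\le1$, this proves (A).

Let $\mathbf y,\mathbf y'\in\Delta$ be as in (B), and abbreviate $\rho=\rho_i$, $\kappa=\kappa_{ik}$ and $\tau=\tau_{ik}=\kappa/\rho$. From $f(\mathrm{ext}(\mathbf y'))\ge-2$ we obtain

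$$\tau^2\le g(\mathbf y')+2g(\mathbf y')^2.$$

As $\tau\le1$, it follows that $g(\mathbf y')\ge\tau^2/2$.

Choose $\theta\in(0,1)$ such that $\mathbf w=(1-\theta)\mathbf y+\theta\mathbf y'$ has $w_i=\kappa$. Since $\tau_{i,k-1}\le\rho\kappa\le\kappa/2$, we have $\theta\ge\rho/2$. Moreover $w_0=1$ and $\mathbf w\in P_i$, so $\sigma=\sum_{1\le j<i}w_j\le\kappa^2$ by (10). The constraints at $\mathbf w$ satisfy

$$\begin{aligned}a_{ir}(\mathbf w)&=\kappa^2-(\kappa-\kappa_{ir})(\kappa-\kappa_{i,r+1})+\sigma\le2\kappa^2,\\a_{lr}(\mathbf w)&\le\sigma+2\kappa_{i1}\kappa\le3\kappa^2&&(l<i),\\a_{lr}(\mathbf w)&\le-\kappa_{l1}^2+\textstyle\sum_{j=1}^i\rho_j\le0&&(l>i),\\a_0(\mathbf w)&\le\eta+\sigma+2\kappa_{i1}\kappa\le4\kappa^2.\end{aligned}$$

The first line uses the fact that $\kappa=\kappa_{ik}$ does not lie strictly between $\kappa_{ir}$ and $\kappa_{i,r+1}$. Thus $h(\mathbf w)\le4\kappa^2$. Applying Lemma 2.1(i) to $(1-\theta)\mathbf y$ and $\theta\mathbf y'$ gives

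$$\zeta(\Delta)\ge\frac{\theta g(\mathbf y')}{4\kappa^2}\ge\frac{\rho\tau^2}{16\kappa^2}=\frac1{16\rho}>z_i.$$

This proves (B), and Lemma 4.2 gives (4). □

**Corollary 4.3.** *(i) For every $n\ge2$, there is a strictly concave instance of polynomial length, whose polytope has at most $2n$ facets and $2n$ vertices, such that $T\le n$ and $T_0\ge(n-1)!$ for $0\le\varepsilon\le(100n)^{-n}$.*

*(ii) Fix $n\ge3$ and $0\le t\le n-3$. No bound $T_t=O(T^c)$ with $c<n-1-t$ holds for strictly concave quadratic programs in dimension $n$, even when $\alpha=-1$ and $\varepsilon\in[0,1]$ is fixed.*

*Proof.* For (i), take $L=1$ in Theorem 4.1(a). For (ii), let $L\to\infty$ in Theorem 4.1(b). □

## 5 Concluding remarks

The convergence theory of [5] rests on keeping the direction of subdivision in the face selected by the linear program. Our results show that this restriction alone can increase the number of cones from linear to factorial. Refining the choice of direction inside that face, or changing the number of children, cannot remove the loss. To reach polynomial size on the instances of Corollary 4.3(i), a rule must, by (4), make $n-O(\log n/\log\log n)$ nonfacial subdivisions along some nested sequence.

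These are worst-case statements, and they do not conflict with the favorable experiments in [5]. They concern a prescribed initial cone and the bound (1), without added cuts or a restart from another vertex. We have not determined whether $n-1$ is the largest exponent that can occur in fixed dimension, or whether $T_0$ is bounded by any function of $n$ and $T$.
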